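# A Finite Cramér–Rao Bound Implies Polynomial-Time Multidimensional Harmonic Retrieval with One Long Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of $R$-dimensional ($R$-D) damped exponentials, observed at $N$ consecutive positions in one dimension and on a fixed set of positions in the others. We prove that a nonsingular Fisher information matrix, which is a local condition, is enough for efficient global recovery. For every fixed $\varepsilon>0$, a polynomial-time algorithm returns a list containing every signal that fits the noiseless data and has a finite Cramér–Rao lower bound (CRLB) on the first $(1-\varepsilon)N$ positions. No genericity or separation is assumed, and modes may coincide in any single dimension. A margin is necessary: without it, the list can be exponentially long. The algorithm computes differential equations for the generating function of the signal until only a bounded number of unknowns remain. For almost all signals, recovery is unique and the CRLB is attained as the noise vanishes, up to a fraction $1-\varepsilon$ of the equations-versus-unknowns bound on a full grid.

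## I. Introduction

How many damped modes can be extracted from a multidimensional record, and at what cost? An $R$-D mode has $R+1$ complex parameters, so $M$ samples support at most $M/(R+1)$ modes. For a particular signal, the Fisher information matrix gives a finer test. If it is nonsingular, the modes are locally determined and the CRLB is finite. This test provides no way to find the modes, and it does not say how many distant solutions fit the same data.

The standard algebraic methods, such as matrix enhancement [2], multidimensional embedding and folding [3], [4], and multidimensional ESPRIT [5], need a multilevel Hankel matrix whose rank equals the number $F$ of modes. On an $M_1\times\dots\times M_R$ grid, this forces $F\le\prod_r(M_r+1)/2$. Coupled tensor decompositions yield a necessary and sufficient uniqueness condition, but the associated algorithm needs additional rank conditions [6]. Other guarantees assume separated frequencies [7] or sampling positions designed for the algorithm [8]. In contrast, the Fisher matrix of generic modes is nonsingular essentially up to $F=M/(R+1)$ [9].

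Sahnoun, Djermoune, Brie and Comon [1] pay particular attention to records with one long dimension and several short ones, such as $M_1\times4\times4$. They treat such a record as simultaneous 1-D signals with common poles, obtain automatically paired modes for $F<M_1$, and use the CRLB as their benchmark. This suggests a question. *With one long dimension, can the modes be computed efficiently whenever their CRLB is finite?* We give the following answer.

1. For any fixed sampling pattern in the short dimensions, all signals that fit $N$ samples and have a finite CRLB on the first $(1-\varepsilon)N$ can be listed in time polynomial in $N$ (Theorem 1). This is a worst-case statement. To our knowledge, even a polynomial bound on the number of such signals is new.
2. The margin cannot be removed. For $\varepsilon=0$ the number of such signals can be exponential, and for $\varepsilon=o(1/\log N)$ it can be superpolynomial (Theorem 3).
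3. Generic signals are recovered uniquely, and with asymptotically optimal accuracy (Corollaries 1 and 2). For an $N\times4\times4$ record, this covers $(4-\varepsilon)N$ modes when $N$ is large, whereas Hankel matrices have rank at most $3(N+1)$. For $N\times4\times4\times4\times4$, the figures are about $42.6N$ and $18(N+1)$.

The proof builds on two sources. Interpolation with derivatives that are not observed is the idea behind the list decoder of Brakensiek, Chen, Putterman, Zhang and Zheng for Reed–Solomon codes [10]; see also [11], [12]. It is combined there with Kopparty's method for solving differential equations [13]. In complex geometry, Demailly proved that entire curves in varieties of general type satisfy a differential equation [14], and proposed to iterate this construction [15]. Our count of weighted monomials uses the same logarithmic gain as these works.

For a vector-valued signal, one differential equation is not enough. The new points are that Fisher information permits the interpolation to be repeated under any equations already found, and that a random projection makes every repetition possible with bounds independent of $N$.

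Section II states the problem and the main theorem. Section III expresses a finite CRLB in terms of the generating function. Section IV constructs one new differential equation, and Section V gives the complete algorithm and its consequences for identifiability. Section VI treats noise, and Section VII concludes.

## II. Notation and Problem Statement

### A. Notation

The vectors $X_b=(X_{1,b},\dots,X_{n,b})$, $b\ge0$, are indeterminates that stand for the derivatives of a function $Y\in\mathbb C(t)^n$. We write $X=X_0$, with entries $x_1,\dots,x_n$. For an expression $H(t,X_0,X_1,\dots)$, its *order* is the largest $b$ that occurs, and $H[Y]$ is the result of substituting $X_b=Y^{(b)}$. The total derivative $D$ is defined by $Dt=1$ and $DX_b=X_{b+1}$. If $H$ has order at most $o$, induction on $a\ge1$ gives

$$
\frac{\partial D^aH}{\partial X_{o+a}}=\frac{\partial H}{\partial X_o},\qquad
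\frac{\partial D^aH}{\partial X_{o+a-1}}=aD\frac{\partial H}{\partial X_o}+\frac{\partial H}{\partial X_{o-1}},\tag{1}
$$

where the last term is absent if $o=0$.

In the *degree* of a polynomial in $t$ and further variables, a factor $t^a$ counts as $\lceil a/N\rceil$. Thus there are at least $c_\nu NT^\nu$ monomials of degree at most $T$ in $t$ and $\nu-1$ further variables, with $c_\nu>0$. Constants and $O(\cdot)$ bounds never depend on $N$ or on the data.

An *operation* is an exact arithmetic operation or zero test in $\mathbb C$, a draw of a complex Gaussian number, or the extraction of the roots of a univariate polynomial, as in Prony's method. We use two standard facts about a set $Z$ defined by polynomial equations and inequations in a bounded number of variables.

**(F1)** Suppose that these conditions have bounded number and degree. Let $Z'$ be the image of $Z$ under a coordinate projection that keeps $t$, with $\dim Z'\le d$. Then the polynomials of degree at most $T$, where $T\ge1$, restrict on $Z'$ to a space of dimension $O(NT^d)$.

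Indeed, replacing $t$ by $(t,\dots,t^N)$ embeds the ambient space as a variety of degree $N$, on which our degree is the usual one. By Bézout's inequality [16], the degrees of the components of $\overline Z$, and hence of $\overline{Z'}$, sum to $O(N)$. An irreducible variety of dimension $d$ and degree $\Delta$ has Hilbert function at most $\Delta\binom{T+d}{d}$ [17].

**(F2)** Suppose that the conditions have number and degree $N^{O(1)}$. Then a basis of the polynomials of any prescribed degree $N^{O(1)}$ that vanish on $Z$ can be computed with $N^{O(1)}$ arithmetic operations and zero tests [18]. The isolated points of $Z$ number $N^{O(1)}$ and can be computed with $N^{O(1)}$ operations [19].

### B. Problem Formulation

Let $\Omega\subset\mathbb N^{R-1}$ be the set of positions sampled in dimensions $2,\dots,R$, and let $n=|\Omega|$. It need not be a grid. Write $z_f=a_{f,1}\in\mathbb C^*$ and $\theta_f=(c_f,a_{f,2},\dots,a_{f,R})\in\Theta=(\mathbb C^*)^R$. The model of [1] becomes

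$$
y(m)=\sum_{f=1}^F z_f^m\varphi(\theta_f)\in\mathbb C^n,\qquad
\varphi(\theta_f)=\Big(c_f\prod_{r=2}^Ra_{f,r}^{m_r}\Big)_{(m_2,\dots,m_R)\in\Omega}.\tag{2}
$$

A *signal* is the whole sequence $(y(m))_{m\ge0}$. We observe $y(0),\dots,y(N-1)$, that is, $M=nN$ scalars. The number $F\ge1$ need not be known.

Let $\vartheta=(z_f,\theta_f)_f$, and let $\mathbf J_K$ be the complex Jacobian of $\vartheta\mapsto(y(0),\dots,y(K-1))$. We call $\vartheta$ and its signal *$K$-regular* if $\mathbf J_K$ is injective. Frequencies, damping factors, magnitudes and phases are real local coordinates for $\vartheta$. Hence $K$-regularity means exactly that the Fisher matrix of these $K$ samples in white Gaussian noise [1, Sec. VI] is nonsingular. This property does not depend on the nonzero amplitudes.

**Theorem 1.** *Fix $R$, $\Omega$ and $0<\varepsilon<1$. There are a constant $C$ and a randomized algorithm that, given $y(0),\dots,y(N-1)$ with $N\ge2$, uses at most $N^C$ operations and returns at most $N^C$ sequences, each written as a sum of exponentials with vector amplitudes. For every input, with probability one, the list contains every $\lfloor(1-\varepsilon)N\rfloor$-regular signal with these samples.*

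From now on, $K=\lfloor(1-\varepsilon)N\rfloor$.

## III. Rational Formulation of the Data Model

### A. Generating Function and Rigidity

Grouping the modes that share $z_f$ gives

$$
Y(t)=\sum_{m\ge0}y(m)t^m=\sum_p\frac{w_p}{t-p},\qquad w_p=-p\sum_{f:\,z_f=1/p}\varphi(\theta_f).\tag{3}
$$

The data determine $\hat Y=\sum_{m<N}y(m)t^m$. A *target* is the generating function of a $K$-regular signal that fits the data. There are finitely many targets, because $F\le nK$ and a regular $\vartheta$ is an isolated solution of a polynomial system. It therefore suffices to show that each target is found with probability one.

**Lemma 1.** *There is a finite set $\mathcal P$ of nonconstant homogeneous polynomials on $\mathbb C^n$, depending only on $\Omega$, with the following property. Put*

$$
\mathcal T(w)=\{\zeta:\ dP(w)\zeta=0\text{ for all }P\in\mathcal P\text{ with }P(w)=0\}.
$$

*If $s\le n$ and $w$ is a nonzero multiple of $\varphi(\theta_1)+\dots+\varphi(\theta_s)$, then $\mathcal T(w)\subset\sum_i\operatorname{Im}d\varphi(\theta_i)$.*

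*Proof.* Let $\Phi=\sum_{i\le s}\varphi(\theta_i)$. Let $\mathcal A\subset\Theta^s$ be closed, irreducible and invariant under common scaling of the amplitudes, starting with $\mathcal A=\Theta^s$. The closure $Z$ of $\Phi(\mathcal A)$ is a cone. Put homogeneous generators of its ideal into $\mathcal P$.

By generic smoothness, there is a dense invariant open subset of $\mathcal A$ on which $d\Phi$ maps the tangent space of $\mathcal A$ onto the Zariski tangent space of $Z$. The claim holds on this subset. Repeat the construction on the components of its complement. Dimensions decrease, so the process ends. ∎

Euler's identity gives $w\in\mathcal T(w)$.

**Lemma 2.** *A target has at most $nN$ poles, and every $w_p$ in (3) is nonzero. If*

$$
\xi=\sum_p\Big(\frac{b_pw_p}{(t-p)^2}+\frac{\zeta_p}{t-p}\Big),\qquad b_p\in\mathbb C,\quad\zeta_p\in\mathcal T(w_p),\tag{4}
$$

*is $O(t^K)$ at $0$, then $\xi=0$.*

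*Proof.* The bound on the poles follows from $F\le nK$. The amplitude columns of $\mathbf J_K$ are independent, so the vectors $\varphi(\theta_f)$ within one group are independent. Hence $w_p\ne0$ and each group has at most $n$ members.

By Lemma 1, (4) is the derivative of (3) in some parameter direction. Moving the $z_f$ of a group together produces the double pole, and moving the $\theta_f$ adjusts the simple pole. If $\xi=O(t^K)$, this direction lies in $\ker\mathbf J_K=0$. ∎

### B. Probes

The *probes* are the following rational functions of $(t,X)$, for all indices $i,l$ and all $P\in\mathcal P$:

$$
x_i,\qquad tx_i,\qquad \frac{x_i-\hat Y_i(t)}{t^N},\qquad\frac{x_i}{x_l},\qquad\frac{P(X)}{x_l^{\deg P-1}}.\tag{5}
$$

Fix a target $Y$ and discard the probes whose denominator vanishes identically at $Y$. The degrees of the rational maps $\psi[Y]$ of the remaining probes sum to at most $C_0N$, where $C_0\ge1$ depends only on $\Omega$. Write $d\psi=(\partial\psi/\partial X)[Y]$.

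Call $\xi\in\mathbb C(t)^n$ *tame* at $p\in\mathbb P^1$ if, for every probe $\psi$,

- $d\psi\,\xi$ is regular at $p$ when $\psi[Y]$ is regular at $p$;
- $d\psi\,\xi/\psi[Y]^2$ is regular at $p$ when $\psi[Y]$ has a pole at $p$.

For a $\mathbb C(t)$-subspace $V\subset\mathbb C(t)^n$, the tame elements of $V$ are the local sections of a vector bundle $\mathcal E_V$ on $\mathbb P^1$.

**Lemma 3.** *For every nonzero $V$, $\deg\mathcal E_V\le-\varepsilon N$.*

*Proof.* Let $q=\dim V$, and suppose that $\deg\mathcal E_V>-q(N-K)$. By Riemann–Roch, a bundle of rank $q$ and degree greater than $-q$ has a nonzero section. Applying this to a twist of $\mathcal E_V$ gives $0\ne\xi\in V$ such that $\xi$ is tame on $\mathbb C^*$, $t^{N-K}\xi$ is tame at $0$, and $t\xi$ is tame at $\infty$.

The third family of probes gives $\xi=O(t^K)$. The first shows that $\xi(\infty)=0$ and that $\xi$ is regular away from the poles of $Y$.

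At a pole $p$, choose $l$ with $(w_p)_l\ne0$. The probe $x_l$ shows that $\xi_l$ has at most a double pole. We can therefore write

$$
\xi=bY'+\alpha Y+\zeta,\qquad b\in\mathbb C,\quad \alpha\text{ regular at }p,\quad\zeta_l=0.
$$

Both $Y'$ and $Y$ satisfy the tameness conditions at $p$ for the last two families in (5), by the chain rule and by homogeneity. Hence so does $\zeta$.

The probes $x_i/x_l$ show that $\zeta/Y_l$ is regular. Thus $\zeta$ has at most a simple pole, with residue $\zeta^0$. If $P(w_p)=0$, the probe $P/x_l^{\deg P-1}$ is regular at $p$ along $Y$. Then $dP(Y)\zeta/Y_l^{\deg P-1}$ is regular, which gives $dP(w_p)\zeta^0=0$. So $\zeta^0\in\mathcal T(w_p)$.

It follows that $\xi$ has the form (4), contrary to Lemma 2. ∎

## IV. A Single Refinement Step

Rank the variables $X_{i,b}$ by $b$ first and by $i$ second. The *leader* of a polynomial is its highest variable, and its *separant* is its derivative with respect to the leader [20].

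A *triangular system* consists of polynomials $Q_i$, $i\in I\subset\{1,\dots,n\}$, where $Q_i$ has leader $X_{i,e_i}$. Put $e_i=\infty$ for $i\notin I$, and $q=n-|I|$. The variables $X_{i,b}$ with $b<e_i$ are *free*. We say that $Y$ *solves* the system if all $Q_i[Y]=0$ and no separant vanishes identically at $Y$.

**Theorem 2.** *Consider a triangular system of bounded order and degree with $q\ge1$. In $N^{O(1)}$ operations one can compute boundedly many nonzero polynomials $H$ in $t$ and the free variables, of bounded order and degree, such that with probability one every target solving the system satisfies $H[Y]=0$ for one of them. All bounds depend only on $\Omega$, $\varepsilon$ and the bounds for the system.*

The rest of this section proves Theorem 2.

### A. Random Projection

Let $e\ge1$ be the least integer exceeding all finite $e_i$. Put $A_0=(\partial Q_i/\partial X_{l,e_i})_{i\in I,\,l\le n}$. Its columns indexed by $I$ form a triangular matrix with the separants on the diagonal. For a target $Y$ solving the system, $V=\ker A_0[Y]$ therefore has dimension $q$.

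Let $\Psi$ be the set of probes with $d\psi|_V\ne0$. The algorithm tries every nonempty set of probes, so we may assume that it uses this one. Draw $\beta_\psi\in\mathbb C$ and $\lambda_\psi\in\mathbb C^q$ at random, and set

$$
u=\sum_{\psi\in\Psi}\frac{\lambda_\psi}{\psi-\beta_\psi},\qquad
A=\begin{pmatrix}A_0\\ \partial u/\partial X\end{pmatrix},\qquad J=\det A.
$$

Let $S$ be the product of the separants, the denominators of the $\psi\in\Psi$, and the numerators of the $\psi-\beta_\psi$. Finally, put

$$
E=\begin{pmatrix}(D^{e-e_i}Q_i)_{i\in I}\\ D^eu\end{pmatrix},\qquad
B=\frac{\partial E}{\partial X_{e-1}},\qquad
\rho_a=a\,DJ+\operatorname{tr}(\operatorname{adj}(A)B).\tag{6}
$$

By (1), $E-AX_e$ has order less than $e$.

**Lemma 4.** *With probability one, $S[Y]\neq0$ and the following hold.*

1. *The function $u[Y]$ has $h\le C_0N$ poles. They are finite and simple, and each residue is a multiple of some $\lambda_\psi$.*
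2. *There are at least $2h+\varepsilon N$ points of $\mathbb C$ at which $Y$ is regular, $J[Y]=0$, and $S[Y]$, $DJ[Y]$ and all $\rho_a[Y]$, $a\in\mathbb N$, are nonzero.*

*Proof.* For almost all $\beta$, the solutions of $\psi[Y]=\beta_\psi$ are simple, are distinct for distinct $\psi$, and avoid any given finite set. This proves the first part.

Let $\Gamma$ have rows $\gamma_\psi=-d\psi/(\psi[Y]-\beta_\psi)^2$, so that $(\partial u/\partial X)[Y]=\lambda\Gamma$. Let $\mathcal E'$ be the bundle whose local sections are the $\xi\in V$ with $\Gamma\xi$ regular. It agrees with $\mathcal E_V$ away from the $h$ poles.

For $\psi\in\Psi$, the form $d\psi$ maps the stalk of $\mathcal E_V$ onto the local ring at all but finitely many points, and the $h$ poles avoid the exceptions. At each of these poles, $\mathcal E'$ thus has colength two in $\mathcal E_V$. Lemma 3 gives

$$
\deg\mathcal E'\le-2h-\varepsilon N.\tag{7}
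$$

By Cauchy–Binet, $J[Y]=\sum_{\Psi'}\det(\lambda_{\Psi'})J_{\Psi'}$. Here $\Psi'$ runs over the $q$-subsets of $\Psi$, and $J_{\Psi'}$ is the determinant of $A_0[Y]$ stacked on the rows $\Psi'$ of $\Gamma$. The $J_{\Psi'}$ are Plücker coordinates of $\Gamma V$. With $o_p=\min_{\Psi'}\operatorname{ord}_pJ_{\Psi'}$, we therefore have $\deg\mathcal E'=\sum_po_p$.

Choose a finite set $\mathcal N$, independent of $\lambda$, that contains $\infty$, the poles of $Y$, the zeros of $S[Y]$, and all $p$ with $o_p\ne0$. If $x_i\in\Psi$, then $tx_i\in\Psi$, and $\gamma_{tx_i}=r_i\gamma_{x_i}$, where $r_i$ is $t$ times a nonzero square. So $r_i$ is not constant, and we add its critical points to $\mathcal N$.

For almost all $\lambda$, $\operatorname{ord}_pJ[Y]=o_p$ for all $p\in\mathcal N$. Then $J[Y]$ has $-\deg\mathcal E'$ zeros outside $\mathcal N$, counted with multiplicity. By (7), it remains to show that $DJ$ and the $\rho_a$ do not vanish at these zeros.

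Fix $t_0\notin\mathcal N$ and evaluate along $Y$ at $t_0$. The map $\lambda\mapsto\lambda\Gamma|_{\ker A_0}$ is linear and onto the $q\times q$ matrices. Hence $J=0$ defines an irreducible hypersurface in $\lambda$. Take a point of it at which $A$ has corank one. There $\operatorname{adj}A=\xi_0(\eta_1,\eta_2)$, where $0\ne\xi_0\in\ker A$ and $(\eta_1,\eta_2)$ is a left null vector. The block $\eta_2$ of length $q$ is nonzero because $A_0$ has full row rank.

Choose $i$ with $(\xi_0)_i\ne0$. Then $x_i\in\Psi$. Since $r_i'(t_0)\ne0$, there is $\lambda^1$, supported on $x_i$ and $tx_i$, for which $\Xi=\lambda^1\Gamma$ satisfies

$$
\Xi(t_0)=0,\qquad\eta_2\Xi'(t_0)\xi_0=1.
$$

Replacing $\lambda$ by $\lambda+s\lambda^1$ leaves $A$ unchanged at $t_0$ and adds $s$ to $DJ$. By (1), it adds $se\,\Xi'(t_0)$ to the lower block of $B$, and so adds $s(a+e)$ to $\rho_a$.

Thus neither $DJ$ nor any $\rho_a$ vanishes identically on the hypersurface. For each of these countably many functions, the bad pairs $(t_0,\lambda)$ have codimension at least two. Their projection to $\lambda$ has measure zero. ∎

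### B. Interpolation

For $j\ge e-1$, let $\mathcal W_j$ be the set of $(t,X_0,\dots,X_j)$ with $S\ne0$ and $D^aQ_i=0$ for all $i\in I$ and $a\le j-e_i$. The Jacobian of these equations in the nonfree variables is triangular, with separants on the diagonal. So $\mathcal W_j$ is smooth, with $t$ and the free variables as local coordinates. Its dimension is $1+d_0+q(j-e+1)$, where $d_0$ counts the free variables of order less than $e$. Define

$$
\mathcal Z_j=\{J=0,\ DJ\ne0,\ \rho_0\cdots\rho_j\ne0\}\subset\mathcal W_j\qquad(j\ge e).
$$

Set $\delta=\varepsilon/(8C_0)$, and fix $L\ge e+3$ such that

$$
b+2\le(1+\delta)(b-e-2)\quad\text{for all }b>L.\tag{8}
$$

For $b\ge e$, introduce a vector $U_b$ of $q$ variables that stands for $D^bu$. Its entries have *weight* $b+1$.

- The *low* variables are $t$, the free variables of order less than $e$, and the entries of $U_e,\dots,U_{L+1}$. Their number is $\nu=1+d_0+q(L+2-e)$.
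- The *high* variables are the entries of $U_b$ for $b>L+1$.

Let $\pi(\mu)$ count the monomials in the high variables of weight at most $\mu$. The usual bound for partitions gives $\pi(\mu)\le\exp(O(\sqrt\mu))$. For a large integer $T$, put

$$
\kappa=\lfloor(1-\delta)T\log T\rfloor,\qquad k=\lceil(2+\delta)T\log T\rceil,\qquad\mu_1=\lceil(L+2)T+(1+\delta)\kappa\rceil.
$$

Let $\mathcal G$ be the space of polynomials of degree at most $T$ in the low variables and weight at most $\mu$ in the high variables. Set $j=\mu+L+\kappa+2$. We seek a nonzero $G\in\mathcal G$ that satisfies two sets of linear conditions.

**(Z)** $D^\ell G$ vanishes on $\mathcal Z_j$ for $0\le\ell<\kappa$.

**(P)** For each $\psi\in\Psi$, substituting $U_b+c\lambda_\psi(-1)^bb!\,v^{b+1}$ for every high $U_b$ gives a polynomial of degree at most $k$ in $v$. Here $c$ and $v$ are indeterminates.

**Lemma 5.** *For large $T$, the conditions (Z) have rank at most $C_1N\kappa(\kappa\log\kappa)^{\nu-2}\pi(\mu+\mu_1)$, where $C_1$ is independent of $T$ and $\mu$.*

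*Proof.* See the Appendix. ∎

We have $\dim\mathcal G=n_0\pi(\mu)$, where $n_0\ge c_\nu NT^\nu$ is the number of low monomials. In (P), a term $v^ac^{a'}$ with $a>k$ has $1\le a'\le a$, and its coefficient has weight at most $\mu-a$ in the high variables. The total rank of (P) and (Z), divided by $n_0$, is therefore at most

$$
\pi^*(\mu)=|\Psi|\sum_{a>k}a\,\pi(\mu-a)+\frac{C_1\kappa(\kappa\log\kappa)^{\nu-2}}{c_\nu T^\nu}\,\pi(\mu+\mu_1).
$$

Multiply by $\exp(-\mu/T)$, sum over $\mu\ge0$, and shift the indices. Since $\exp(\mu_1/T)=O(T^{1-\delta^2})$ and $\sum_{a>k}a\exp(-a/T)=O(kT\exp(-k/T))$, we get

$$
\frac{\sum_\mu\pi^*(\mu)\exp(-\mu/T)}{\sum_\mu\pi(\mu)\exp(-\mu/T)}
=O(T^{-\delta}\log T)+O\big(T^{-\delta^2}(\log T)^{2\nu}\big).\tag{9}
$$

For every large $T$, this ratio is less than one. Some $\mu$, independent of $N$ and of the data, then satisfies $\pi^*(\mu)<\pi(\mu)$. Hence a nonzero $G$ exists. For fixed $T$ and $\mu$, it is computed by (F2) and linear algebra.

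### C. The New Equation

We first show that $G[Y]=0$ when $T$ is a large enough constant. By (Z) and Lemma 4, $G[Y]$ has at least $\kappa(2h+\varepsilon N)$ zeros, counted with multiplicity.

To count its poles, write $G$ as a sum of low monomials times polynomials in the high variables. Each of the latter satisfies (P). Taking $v=1/(t-p)$ at a pole $p$ of $u[Y]$ shows that, along $Y$, it has a pole of order at most $k$ there. It has no other poles. The low monomials have a common pole divisor of degree $O(TN)$, with a constant independent of $T$.

The number of zeros thus exceeds the number of poles by at least

$$
\big((1-\delta)\varepsilon N-3\delta h\big)T\log T-O(TN)\ \ge\ \tfrac12\varepsilon NT\log T-O(TN).
$$

This is positive for a large constant $T$, so $G[Y]=0$.

It remains to eliminate the nonfree variables. On $\mathcal W_j\cap\{J\ne0\}$, the matrix $A$ is invertible. The map to $t$, the free variables of order less than $e$, and $U_e,\dots,U_j$ therefore has finite fibres, and its source and target have the same dimension. Since $G\ne0$, the set $\mathcal W_j\cap\{J\ne0,\ G=0\}$ has smaller dimension.

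Project this set to $t$ and the free variables of order at most $j$. The image has positive codimension. Comparing (F1) with the number of monomials shows that a nonzero polynomial $H$ of bounded degree vanishes on the image, and (F2) computes one. The jet of $Y$ lies in the set for all but finitely many $t$. Hence $H[Y]=0$, and Theorem 2 is proved. ∎

## V. Multiple $R$-D Modes Estimation

### A. Solving a Complete System

**Lemma 6.** *Given a triangular system of bounded order and degree with $q=0$, one can compute in $N^{O(1)}$ operations a list that, with probability one, contains all targets solving it.*

*Proof.* Draw $t_0\in\mathbb C$ and a linear form $\chi$ on $\mathbb C^n$. Almost surely, a target $Y$ solving the system is regular at $t_0$, its separants are nonzero there, and $\chi(w_p)\ne0$ for all $p$.

The equations $D^{e-e_i}Q_i=0$ can be solved for $X_e$, because $\det A_0$ is the product of the separants. Repeated differentiation expresses the first $2nN$ Taylor coefficients of $Y$ at $t_0$ as rational functions, of degree $N^{O(1)}$, of

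$$
\mathbf x=(Y(t_0),\dots,Y^{(e-1)}(t_0))\in\mathbb C^{ne}.
$$

Enumerate the number $s\le nN$ of poles. For the correct $s$, the $s\times s$ Hankel matrix of the Taylor coefficients of $\chi(Y)$ is nonsingular. Prony's linear system then gives the denominator $\Lambda_{\mathbf x}$ of $Y$, normalized by $\Lambda_{\mathbf x}(t_0)=1$. Multiplying by the Taylor series and truncating modulo $(t-t_0)^s$ gives the numerator vector $\Pi_{\mathbf x}$. Their coefficients are rational functions of $\mathbf x$. They can be computed in $N^{O(1)}$ operations, since the number of variables is bounded. Put $Y_{\mathbf x}=\Pi_{\mathbf x}/\Lambda_{\mathbf x}$.

Enumerate also the tuples $(s_P)_{P\in\mathcal P}$ with $0\le s_P\le s$. Let $\mathcal X$ be the set of $\mathbf x$ such that:

1. these expressions are defined, and $\Lambda_{\mathbf x}$ has $s$ distinct nonzero roots;
2. $Y_{\mathbf x}$ has jet $\mathbf x$ at $t_0$, and $Y_{\mathbf x}\equiv\hat Y\pmod{t^N}$;
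3. for each $P\in\mathcal P$, exactly $s_P$ residues of $Y_{\mathbf x}$ are zeros of $P$.

These are equations and inequations of polynomial number and degree. Condition 3 prescribes the order at $v=0$ of $\prod_{\Lambda_{\mathbf x}(p)=0}(v-P(\Pi_{\mathbf x}(p)))$, which is computed as a resultant.

For the correct choices, the jet of $Y$ belongs to $\mathcal X$. We claim that it is an isolated point. Otherwise a nonconstant holomorphic arc in $\mathcal X$ passes through it. Along this arc, the poles $p(\tau)$ and residues $w_p(\tau)$ are holomorphic, and by condition 2 they are not all constant. The inequalities $P(w_p)\ne0$ persist for small $\tau$. By condition 3, so do the equalities $P(w_p)=0$.

Let $(\dot p,\dot w_p)_p$ be the first nonzero Taylor coefficient of positive order of $(p(\tau),w_p(\tau))_p$. Then $\dot w_p\in\mathcal T(w_p)$. The corresponding coefficient of $Y_{\mathbf x(\tau)}$ is

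$$
\sum_p\Big(\frac{\dot p\,w_p}{(t-p)^2}+\frac{\dot w_p}{t-p}\Big).
$$

It is nonzero and is $O(t^N)$, contrary to Lemma 2. This proves the claim, and (F2) computes all isolated points. ∎

### B. The Algorithm and Its Analysis

> **Algorithm 1: Differential refinement**
>
> **Input:** $y(0),\dots,y(N-1)$.
>
> 1. Start from the empty triangular system.
> 2. For each system with $q\ge1$, compute the polynomials $H$ of Theorem 2. For every iterated partial derivative $H^*$ of such an $H$ in the variables $X_{i,b}$, including $H$ itself, that has a leader $X_{i,b}$, create a new system by setting $Q_i=H^*$. Repeat on the new systems.
> 3. Apply Lemma 6 to each system with $q=0$.
>
> **Output:** the partial fraction expansions of the functions found.

*Proof of Theorem 1.* Every new system is triangular. It has one $e_i$ strictly smaller than before, because $H$ involves only free variables. So each step either lowers $q$, which happens at most $n$ times, or lowers the sum of the finite $e_i$. The length of a run of steps of the second kind is bounded in terms of the orders at its start.

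By Theorem 2, each step has bounded branching and turns a bound on orders and degrees into another such bound. The whole tree therefore has size independent of $N$ and of the data. The total cost and the length of the list are $N^{O(1)}$.

Now let a target $Y$ solve a system with $q\ge1$, and let $H[Y]=0$. Among the nonzero iterated partial derivatives of $H$ that vanish at $Y$, choose $H^*$ of least total degree in the $X_{i,b}$, as in [13]. It is not a polynomial in $t$ alone, so it has a leader. By minimality, its separant does not vanish at $Y$. Thus $Y$ solves one of the new systems.

Every target solves the empty system. It therefore solves a system with $q=0$ in the tree, and Lemma 6 finds it. ∎

The modes follow from (3). The poles give the $z_f$. The $\theta_f$ attached to a pole $p$ form an isolated solution of $\sum_f\varphi(\theta_f)=-w_p/p$, a system of bounded size. If the $z_f$ are distinct and $\Omega$ contains the origin and the unit vectors, then $c_f$ is an entry of $-w_p/p$ and the $a_{f,r}$ are ratios of entries. As in [1], no pairing step is needed.

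### C. Identifiability

We use the following consequence of the classification of Laface and Postinghel [9, Thm. 2.1].

**(F3)** On a full $R$-D grid whose sides are all at least two, almost every list of $F$ modes has an injective Jacobian if the number of samples is at least $(R+1)(F+1)$.

**Corollary 1.** *Let $\Omega$ contain the origin and the unit vectors, and suppose that some list of $F$ modes is $K$-regular. Then almost every list of $F$ modes is determined, up to order, by its first $N$ samples, and is computed from them in $N^{O(1)}$ operations. On a full grid, the hypothesis holds whenever $K\ge2$ and*

$$
F\le\frac{n\lfloor(1-\varepsilon)N\rfloor}{R+1}-1.
$$

*Proof.* Uniqueness follows from a classical argument of differential algebra. Let $\mathbb F_a\subset\mathbb C(\vartheta)$ be the field generated by the entries of $y(0),\dots,y(a-1)$. By hypothesis, $\mathbb C(\vartheta)$ is algebraic over $\mathbb F_K$. The derivation $\sum_fz_fc_f\,\partial/\partial c_f$ sends $y(m)$ to $y(m+1)$, so it maps $\mathbb F_K$ into $\mathbb F_{K+1}$. Differentiating minimal polynomials over $\mathbb F_K$ shows that it maps $\mathbb F_{K+1}$ into itself. Hence every $y(m)$ is a rational function of the first $K+1\le N$ samples.

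For almost every $\vartheta$, the denominators of these functions are nonzero for all $m<2F$. With denominators cleared, the identities extend to $F$-term signals whose vector amplitudes lie in $\overline{\varphi(\Theta)}$. Any such signal that fits the data therefore has the same first $2F$ samples, and so is the same signal.

In Lemma 6, take $s=F$ and replace condition 3 by the requirement that all residues lie in $\overline{\varphi(\Theta)}$. For almost every $\vartheta$, each resulting set $\mathcal X$ is empty or consists of the jet of $Y$, and at least one is nonempty. Its point is obtained from the linear polynomials that vanish on it. By (F2), the numerator and denominator of $Y$ are thus computed without root extraction. The modes follow as above. The last assertion is (F3). ∎

Conversely, if no list of $F$ modes is $N$-regular, almost every list belongs to a continuum of lists with the same samples. The record length in Corollary 1 is therefore optimal up to the factor $1-\varepsilon$, for every such sampling pattern.

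### D. Necessity of the Margin

**Theorem 3.** *Let $R=3$ and $\Omega=\{(0,0),(2,0),\dots,(12,0),(0,1),(1,1)\}$. For all integers $k\ge3$ and $g\ge1$, there are $4^k$ distinct $gk$-regular signals with the same first $gk+g-1$ samples.*

*Proof.* First let $g=1$ and $F=2k$. Use the local coordinates $z_f$, $c_f$, $a_{f,2}^2$ and $d_f=c_fa_{f,3}$, and choose them generically.

The first seven channels form a $k\times7$ signal with modes $(z_f,a_{f,2}^2)$. Its Jacobian is injective by (F3), since $3(2k+1)\le7k$. The last two channels have samples $\sum_fd_fz_f^m(1,a_{f,2})$, $m<k$. These equal $\mathbf M(a)d$ for a square matrix $\mathbf M(a)$, where $a=(a_{f,2})_f$. This matrix is generically invertible, as one sees by setting half of the $a_{f,2}$ to $0$ and half to $1$. The full Jacobian is block triangular, and hence injective.

For each of the $4^k$ vectors $a'$ obtained by changing signs in $a$, put $d'=\mathbf M(a')^{-1}\mathbf M(a)d$. Generically, all these matrices are invertible and all entries of $d'$ are nonzero. This gives $4^k$ signals that are $k$-regular and share $k$ samples. They are distinct, because the last two entries of the residue at $1/z_f$ have ratio $a'_f$.

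For general $g$, replace each mode by the $g$ modes with first coordinate $\zeta$, where $\zeta^g=z_f$, and amplitude $c_f\zeta^{1-g}/g$. The new signal equals $y(m')$ at $m=gm'+g-1$ and is zero elsewhere. The $4^k$ new signals are therefore distinct and share $gk+g-1$ samples.

A parameter variation changes the new signal by $\sum_{f,\zeta}\zeta^m(v_\zeta+m\eta_\zeta\varphi(\theta_f))$, with $v_\zeta\in\operatorname{Im}d\varphi(\theta_f)$ and $\eta_\zeta\in\mathbb C$. Suppose that this vanishes for $m<gk$. For each $0\le i<g$, its restriction to $m=gm'+i$ is a variation of the original signal that vanishes for $m'<k$. Regularity gives $\sum_\zeta\zeta^i\eta_\zeta=0$ and $\sum_\zeta\zeta^iv_\zeta=0$ for each $f$ and $i$. These are invertible Vandermonde systems, so the variation is zero. ∎

Taking $g=1$ gives $4^N$ signals that share $N$ samples and all have a finite CRLB on those samples. Taking $g\ge2$ gives $4^k$ signals at a relative margin of order $1/k$. Hence Theorem 1 fails for every margin $\varepsilon=o(1/\log N)$.

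## VI. Attaining the Cramér–Rao Lower Bound

Suppose that we observe $\tilde{\mathbf y}=\mathbf y(\vartheta)+\mathbf e$, where $\mathbf y$ stacks the $N$ samples and $\mathbf e$ is circular white Gaussian noise of variance $\sigma^2$. The CRLB for $\vartheta$ is $\sigma^2(\mathbf J_N^{\mathsf H}\mathbf J_N)^{-1}$.

**Corollary 2.** *Under the hypotheses of Corollary 1, with $F$ known, there is an estimator $\hat\vartheta$ using $N^{O(1)}$ operations with the following property. For almost every $\vartheta$, and with the modes suitably ordered, $(\hat\vartheta-\vartheta)/\sigma$ converges in distribution as $\sigma\to0$ to the centred circular Gaussian law with covariance $(\mathbf J_N^{\mathsf H}\mathbf J_N)^{-1}$.*

*Proof.* Fix the random draws in the algorithm of Corollary 1. By Fubini's theorem, almost every choice succeeds for almost every $\vartheta$. Until the final root extraction, every quantity tested for zero is a rational function of $\vartheta$. The outcomes of all tests are therefore the same for almost all $\vartheta$. They can be recorded by one run on a random noiseless signal.

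Replay the recorded arithmetic operations on $\tilde{\mathbf y}$, without tests, and then compute poles, residues and ratios. For almost every $\vartheta$, all divisors are nonzero and the poles are simple. This defines a holomorphic map $\hat\vartheta_0$ near $\mathbf y(\vartheta)$, with $\hat\vartheta_0=\vartheta+O(\|\mathbf e\|)$. The usual one-step correction gives

$$
\hat\vartheta=\hat\vartheta_0+\mathbf J_N(\hat\vartheta_0)^\dagger\big(\tilde{\mathbf y}-\mathbf y(\hat\vartheta_0)\big)
=\vartheta+\mathbf J_N(\vartheta)^\dagger\mathbf e+O(\|\mathbf e\|^2).
$$

In these two estimates the constants may depend on $N$ and $\vartheta$, which are fixed. The claim follows. ∎

## VII. Conclusion

With one long dimension, a finite CRLB and an arbitrarily small fixed proportion of additional samples suffice for polynomial-time list recovery of every damped $R$-D signal. Some additional samples are necessary. The proof of Theorem 1 uses only that $\varphi$ is polynomial and linear in the amplitude, so it also applies to other polynomial array responses.

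The result concerns complexity and does not give a practical estimator. The exponent depends on $\Omega$ and $\varepsilon$ and is very large, and arithmetic is exact. The guarantee in noise is asymptotic and holds for almost all signals. Reducing the exponent, obtaining worst-case bounds at finite noise levels, and allowing all dimensions to grow together are not addressed here.

## Appendix: Proof of Lemma 5

Work with polynomials in $t$, $\bar S=1/S$, the $X_b$ and the $U_b$, with $DU_b=U_{b+1}$ and $D\bar S=-\bar S^2DS$. All constants below are independent of $T$, $\mu$ and $b$.

Give the entries of $X_b$ the *excess* $\max(b-e,0)$, and give the other variables excess zero. Only the $U_b$ carry weight. The *size* of a monomial is its degree, ignoring the high variables, plus $C_2$ times its excess, where $C_2=1+\deg S$.

Since $S$ has order less than $e$, one application of $D$ raises the size by at most $C_2$, and raises weight plus excess by at most one. For $G\in\mathcal G$ and $\ell<\kappa$, every monomial of $D^\ell G$ therefore satisfies

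$$
\text{size}=O(\kappa),\qquad\text{excess}\le\kappa,\qquad\text{weight}+\text{excess}\le\mu+(L+2)T+\kappa.\tag{10}
$$

*Step 1: solving for $X_b$ on $\mathcal Z_j$.* Let $L<b<j$, $a=b-e$ and $B_a=(a+1)DA+B$. By (1) and (6), on $\mathcal W_j$ we have

$$
\binom{0}{U_b}=AX_b+R_1,\qquad\binom{0}{U_{b+1}}=AX_{b+1}+B_aX_b+R_2.
$$

Here $R_1$ and $R_2$ are polynomials in $t,\bar S,X_0,\dots,X_{b-1}$. Their monomials have excess at most $b-e+1$ and size at most $C_2(b-e)+O(1)$.

Let $A^\sharp$ be the derivative of $\operatorname{adj}(A+sB_a)$ at $s=0$. Differentiating the adjugate identity gives $\operatorname{adj}(A)B_a+A^\sharp A=\rho_{a+1}\mathrm{Id}$. On $\mathcal Z_j$ we also have $\operatorname{adj}(A)A=0$. Therefore

$$
\rho_{b-e+1}X_b=\operatorname{adj}(A)\Big(\binom{0}{U_{b+1}}-R_2\Big)+A^\sharp\Big(\binom{0}{U_b}-R_1\Big).\tag{11}
$$

The matrices $\operatorname{adj}A$ and $A^\sharp$ have excess zero and bounded degree.

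*Step 2: removing the $X_b$ with $b>L$.* Give the entries of such an $X_b$ the *load* $\omega_b=b-e-2$, and give all other variables load zero. Each monomial on the right of (11) is of one of two kinds.

- It has one factor from $U_b$ or $U_{b+1}$, and load zero. Its weight is at most $(1+\delta)\omega_b$ by (8).
- It has no $U$ factor, and load at most $\omega_b-1$. This is clear if it has at most one loaded factor. With two or more, its load is at most $(b-e+1)-4=\omega_b-1$.

Starting from a monomial of $D^\ell G$, replace its loaded factors one at a time by (11), in decreasing order of $b$. All indices involved satisfy $b\le e+\kappa<j$. The initial load is at most the initial excess.

Each replacement lowers the load, raises the size of the numerator by $O(1)$, and does not increase $\text{weight}+(1+\delta)\,\text{load}$. By (10), each resulting monomial arises after at most $\kappa$ replacements, has size $O(\kappa)$, and has weight at most $\mu+\mu_1$.

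When order $b$ is reached, a monomial has at most $\kappa/\omega_b$ factors from $X_b$. So all denominators divide

$$
\Delta=\prod_{b>L}\rho_{b-e+1}^{\lfloor\kappa/\omega_b\rfloor}.
$$

This polynomial has degree $O(\kappa\log\kappa)$ and has no zero on $\mathcal Z_j$. On $\mathcal Z_j$, the function $\Delta\,D^\ell G$ is thus a combination of the $\pi(\mu+\mu_1)$ high monomials of weight at most $\mu+\mu_1$. The coefficients are polynomials of degree $O(\kappa\log\kappa)$ in

$$
(t,\bar S,X_0,\dots,X_L,U_e,\dots,U_{L+1}).\tag{12}
$$

*Step 3: counting the coefficients.* The variables (12) range over a subset of the image of $\mathcal W_{L+1}\cap\{J=0,\ DJ\ne0\}$. We bound the dimension of this image.

The vector $(1,X_1,\dots,X_e)$ is tangent to $\mathcal W_{e-1}$. Hence $DJ\ne0$ implies that $J=0$ is locally a hypersurface of $\mathcal W_{e-1}$, of dimension $d_0$. Each of $X_e,\dots,X_L$ adds at most $q$ dimensions, and these data determine $\bar S,U_e,\dots,U_L$. Once they are fixed, $U_{L+1}$ lies in a translate of $(\partial u/\partial X)\ker A_0$. This space has dimension at most $q-1$, because $J=0$. The total is at most

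$$
d_0+q(L+1-e)+q-1=\nu-2.
$$

By (F1), the coefficients lie in a space of functions of dimension $O(N(\kappa\log\kappa)^{\nu-2})$. Multiplying by $\pi(\mu+\mu_1)$ and by the $\kappa$ values of $\ell$ proves the lemma. ∎
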